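# A SHORT PROOF OF ALMOST SURE LAST ITERATE CONVERGENCE OF SHARPNESS-AWARE MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sharpness-Aware Minimization (SAM) is a stochastic gradient method that evaluates its descent direction at a perturbed point. Nam, Chung and Lee showed that the gradient at its last iterate tends to zero almost surely, using two martingale convergence theorems and a lemma that excludes oscillation. We give a short proof that uses none of the three, by showing that the cube of the gradient norm has absolutely summable increments.

## 1 OVERVIEW

Let $f:\mathbb R^d\to\mathbb R$ be differentiable and possibly non-convex, and suppose we wish to solve

$$\min_{\mathbf x} f(\mathbf x). \tag{1}$$

To favor flat minima of (1), Foret et al. (2021) introduced SAM. Its stochastic form is

$$\mathbf x_{t+\frac12}=\mathbf x_t+\rho_t\,g_t/\|g_t\|,\qquad \mathbf x_{t+1}=\mathbf x_t-\eta_t\,g_{t+\frac12}, \tag{2}$$

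where $g_s$ is a stochastic gradient at $\mathbf x_s$, the numbers $\eta_t,\rho_t\ge0$ are deterministic, and the perturbation is zero if $g_t=0$.

Nam et al. (2023) proved that $\|\nabla f(\mathbf x_t)\|\to0$ almost surely. Through Liu & Yuan (2022), their argument goes back to the simplification by Orabona (2020) of Bertsekas & Tsitsiklis (2000), which is the simplest earlier approach we know. It needs the Robbins–Siegmund theorem, convergence of the accumulated noise, and a lemma that controls the gradient norm over long stretches of iterations.

In this note we prove the same theorem by summing two one-step inequalities. The only limit theorem we use from probability is monotone convergence. The idea of passing to the cube comes from the deterministic, continuous-time variant of Barbălat's lemma due to Tao (1997).[^1]

[^1]: Appendix A compares the proofs and credits related ideas.

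## 2 LAST ITERATE CONVERGENCE OF SAM

Fix $\mathbf x_0$. Let $\{\mathcal F_t\}$ be a filtration such that $\mathbf x_t$ is $\mathcal F_t$-measurable and $g_t,g_{t+\frac12}$ are $\mathcal F_{t+1}$-measurable, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We work under the assumptions of Nam et al. (2023):

**(A.1)** $\|\nabla f\|\le G$ everywhere.

**(A.2)** $\nabla f$ is $L$-Lipschitz, where $L>0$.

**(A.3)** $f\ge f^*$ everywhere, for some $f^*\in\mathbb R$.

**(A.4)** $\mathbb E_t g_t=\nabla f(\mathbf x_t)$ and, for constants $A,B,C\ge0$,

$$\mathbb E_t\|g_t-\nabla f(\mathbf x_t)\|^2\le A(f(\mathbf x_t)-f^*)+B\|\nabla f(\mathbf x_t)\|^2+C.$$

**(A.5)** $\sum_t\eta_t=\infty$, $\ \sum_t\eta_t^2<\infty$ and $\sum_t\rho_t^2<\infty$.

One must also say in what sense $g_{t+\frac12}$ is a stochastic gradient. There are two usual conventions:

**(S)** *Same sample, with a smooth sample loss:* $\|g_{t+\frac12}-g_t\|\le L\|\mathbf x_{t+\frac12}-\mathbf x_t\|$.

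**(F)** *Fresh sample:* (A.4) also holds at the index $t+\frac12$, where $\mathcal F_t\subseteq\mathcal F_{t+\frac12}\subseteq\mathcal F_{t+1}$ and $\mathbf x_{t+\frac12}$ is $\mathcal F_{t+\frac12}$-measurable.

The original proof draws implicitly on both. For ours, either one suffices.[^2]

[^2]: Appendix B shows that some such convention is necessary, and treats random $\mathbf x_0$.

Our replacement for the oscillation lemma is the following inequality.

**Lemma 1.** *If $u,v\in[0,G]$, then $|v^3-u^3|\le 3u^2|v-u|+3G(v-u)^2$.*

*Proof.* We have $v^3-u^3=3u^2(v-u)+(v+2u)(v-u)^2$ and $0\le v+2u\le3G$. $\square$

**Theorem 1.** *Let $\{\mathbf x_t\}$ be generated by (2) under (A.1)–(A.5), with either (S) or (F). Then*

$$\lim_{t\to\infty}\|\nabla f(\mathbf x_t)\|=0\quad\text{almost surely.}$$

The reason is as follows. Descent controls $\sum_t\eta_t\|\nabla f(\mathbf x_t)\|^2$. By Lemma 1, one step changes $\|\nabla f(\mathbf x_t)\|^3$ by an amount of order $\eta_t\|\nabla f(\mathbf x_t)\|^2+\eta_t^2$. Hence the gradient norm has a limit, which must be zero. Appendix C gives the full proof.

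## 3 CONCLUSION

Last iterate convergence of SAM follows from a descent inequality and the expansion of a cube. The proof also shows that $\|\nabla f(\mathbf x_t)\|^3$ has finite expected total variation, and it allows any bounded radii with $\sum_t\eta_t\rho_t^2<\infty$. If the Robbins–Siegmund theorem is admitted, the same idea removes (A.1), as Appendix D shows. Like the original result, ours gives no rate and says nothing about flatness.

## REFERENCES

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10:627–642, 2000.

L. Bottou. Online learning and stochastic approximations. In *On-line Learning in Neural Networks*. Cambridge University Press, 1998.

L. Bottou, F. E. Curtis, and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60:223–311, 2018.

B. Farkas and S.-A. Wegner. Variations on Barbălat's lemma. *Amer. Math. Monthly*, 2016. arXiv:1411.1611.

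P. Foret, A. Kleiner, H. Mobahi, and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

P. D. Khanh, H.-C. Luong, B. S. Mordukhovich, and D. B. Tran. Fundamental convergence analysis of sharpness-aware minimization. *NeurIPS*, 2024.

X. Li and A. Milzarek. A unified convergence theorem for stochastic optimization methods. *NeurIPS*, 2022.

J. Liu and Y. Yuan. On almost sure convergence rates of stochastic gradient methods. *COLT*, 2022.

J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.

A. Mukherjee and J. Liu. Almost sure convergence analysis of stochastic gradient methods with clipping and additive noise. arXiv:2609.12119, 2026.

K. Nam, J. Chung, and N. Lee. Almost sure last iterate convergence of sharpness-aware minimization. *ICLR Tiny Papers*, 2023.

F. Orabona. Almost sure convergence of SGD on smooth non-convex functions. Blog post, parameterfree.com, 2020.

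V. Patel. Stopping criteria for, and strong convergence of, stochastic gradient descent on Bottou-Curtis-Nocedal functions. arXiv:2004.00475, 2020.

H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257. Academic Press, 1971.

G. Tao. A simple alternative to the Barbălat lemma. *IEEE Trans. Automat. Control*, 42(5):698, 1997.

## A Oscillation arguments vs summable increments

Write $b_t=\|\nabla f(\mathbf x_t)\|$. The proof of Nam et al. (2023) has three parts:

1. The Robbins–Siegmund theorem gives $\sum_t\eta_tb_t^2<\infty$, and hence $\liminf_t b_t=0$.
2. The series $\sum_t\eta_t(g_{t+\frac12}-\nabla f(\mathbf x_t))$ is split into noise and bias. The noise converges by the $L^2$ martingale theorem, and the bias converges absolutely.
3. Orabona's lemma uses these facts and a bound on $|b_{t+\tau}-b_t|$ for all $\tau$ to exclude $\limsup_t b_t>0$.

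Li & Milzarek (2022) also combine martingale convergence with a pathwise argument, in their case about crossings between two levels. Mukherjee & Liu (2026) follow the same three-part plan for clipped methods. Patel (2020) treats SGD without a martingale formulation, using stopping times, a Zoutendijk-type argument and induction. Khanh et al. (2024) treat deterministic SAM. The shortcut of Mairal (2013, Lemma A.6) requires increments that are $O(\eta_t)$ almost surely. It does not apply here, because (A.1) leaves the noise unbounded.

Our proof replaces part 1 by a telescoping sum of expectations, and parts 2 and 3 by Lemma 1. It only ever compares consecutive iterates.

Two earlier ideas are close to ours. The first is to study the increments of $b_t^2$, as Bottou (1998) and Bottou et al. (2018, Corollary 4.12) do for SGD. The absolute increments of $b_t^2$ are of order $\eta_tb_t$, which descent does not control. Those arguments therefore use cancellation of the noise, and they assume more smoothness than (A.2).

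The second is the result of Tao (1997) that $u\in L^2(0,\infty)$ and $u'\in L^\infty(0,\infty)$ force $u\to0$, which holds because $(u^3)'=3u^2u'$ is integrable. See also Farkas & Wegner (2016, Lemma 6). Our contribution is to observe that this device works for discrete steps with unbounded noise. The noise can be bounded in absolute value, and the remainder in Lemma 1 needs only its second moment. To handle the term $A(f-f^*)$ in (A.4), we use the standard device of squaring the Lyapunov function.

## B Discussion of the assumptions

**The second gradient.** Nam et al. (2023) use (S) in the first display of their Appendix E. In their Step 1, they treat $g_{t+\frac12}-\nabla f(\mathbf x_{t+\frac12})$ as a martingale difference with variance controlled by (A.4), which is the role of (F). Theorem 1 therefore assumes nothing beyond what their proof uses.

If both conventions are dropped, the conclusion can fail, even for an oracle that is unbiased with bounded variance at every point. Take $f=\sin$, $x_0=0$ and $\rho_t>0$. For a uniform random sign $\xi$, set

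$$g(0,\xi)=1+2\xi,\qquad g(x,\xi)=(1-\xi\operatorname{sgn}x)\cos x\quad(x\ne0).$$

Draw independent signs $\xi_t$, and use $\xi_t$ in both evaluations of step $t$. If $x_t=0$, then $x_{t+\frac12}=\rho_t\xi_t$ and $g_{t+\frac12}=0$. The iterates therefore stay at $0$, where $f'=1$.

**The radii.** The proof uses $\sum_t\rho_t^2<\infty$ only through

$$\bar\rho:=\sup_t\rho_t<\infty,\qquad \sum_t\eta_t\rho_t^2<\infty. \tag{3}$$

Both follow from (A.5), since square-summable sequences are bounded. Condition (3) also allows $\eta_t=1/(t+2)$ with $\rho_t=1/\log(t+2)$. For this choice the series $\sum_t\eta_t\rho_t$, which the original proof needs to be finite, diverges.

**The initial point.** If $\mathbf x_0$ is random, condition on $\{f(\mathbf x_0)\le n\}\in\mathcal F_0$. This preserves the assumptions and makes $f(\mathbf x_0)$ bounded, so the proof below applies. Then let $n\to\infty$.

## C Proof of Theorem 1

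Put

$$F_s=1+f(\mathbf x_s)-f^*\ge1,\qquad b_t=\|\nabla f(\mathbf x_t)\|,\qquad d_t=g_{t+\frac12}.$$

By (A.1), $f$ is $G$-Lipschitz. All we need to know about the direction $d_t$ is that, for some constant $K$,

$$\|\mathbb E_td_t-\nabla f(\mathbf x_t)\|\le L\rho_t,\qquad \mathbb E_t\|d_t\|^2\le KF_t. \tag{4}$$

To check this, note that (A.1) and (A.4) give $\mathbb E_t\|g_t\|^2\le K_0F_t$ with $K_0=A+(B+1)G^2+C$.

- Under (S), $\|d_t-g_t\|\le L\rho_t$. So (4) holds with $K=2K_0+2L^2\bar\rho^2$.
- Under (F), $\mathbb E_td_t=\mathbb E_t\nabla f(\mathbf x_{t+\frac12})$ and $\mathbb E_t\|d_t\|^2\le K_0\mathbb E_tF_{t+\frac12}$. Since $\|\mathbf x_{t+\frac12}-\mathbf x_t\|\le\rho_t$, (4) holds with $K=K_0(1+G\bar\rho)$.

**Step 1: descent.** Smoothness gives $F_{t+1}-F_t\le-\eta_t\langle\nabla f(\mathbf x_t),d_t\rangle+\frac L2\eta_t^2\|d_t\|^2$, and (A.1) gives $|F_{t+1}-F_t|\le G\eta_t\|d_t\|$. Therefore

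$$\begin{aligned}F_{t+1}^2&=F_t^2+2F_t(F_{t+1}-F_t)+(F_{t+1}-F_t)^2\\&\le F_t^2-2\eta_tF_t\langle\nabla f(\mathbf x_t),d_t\rangle+(LF_t+G^2)\eta_t^2\|d_t\|^2.\end{aligned}$$

Since $2\langle u,v\rangle\ge\|u\|^2-\|u-v\|^2$, (4) implies $2\langle\nabla f(\mathbf x_t),\mathbb E_td_t\rangle\ge b_t^2-L^2\rho_t^2$. Using $F_t\ge1$, we obtain

$$\mathbb E_tF_{t+1}^2\le(1+a_t)F_t^2-\eta_tF_tb_t^2,\qquad a_t:=L^2\eta_t\rho_t^2+(L+G^2)K\eta_t^2. \tag{5}$$

The $a_t$ are summable by (A.5) and (3). By induction, $\mathbb EF_t^2\le M:=e^{\sum_s a_s}\,\mathbb EF_0^2$ for all $t$. Taking expectations in (5) and telescoping gives

$$\sum_t\eta_t\,\mathbb E[F_tb_t^2]\le \mathbb EF_0^2+M\sum_ta_t<\infty. \tag{6}$$

**Step 2: the cube.** By (A.2), $|b_{t+1}-b_t|\le L\eta_t\|d_t\|$. By (4), $\mathbb E_t\|d_t\|\le\sqrt{KF_t}\le\sqrt K\,F_t$ and $\mathbb E\|d_t\|^2\le KM$. Lemma 1 and monotone convergence now give

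$$\mathbb E\sum_t|b_{t+1}^3-b_t^3|\le3L\sqrt K\sum_t\eta_t\,\mathbb E[F_tb_t^2]+3GL^2KM\sum_t\eta_t^2<\infty.$$

Thus $b_t^3$, and with it $b_t$, converges almost surely. By (6) and $F_t\ge1$, we also have $\sum_t\eta_tb_t^2<\infty$ almost surely. Since $\sum_t\eta_t=\infty$, the limit is zero. $\square$

## D Unbounded gradients

This appendix is not needed for Theorem 1. It shows that the oscillation argument can also be avoided without (A.1), at the price of one classical result.

**Theorem 2** (Robbins & Siegmund, 1971). *Let $Y_t,P_t,Q_t$ be nonnegative adapted random variables, and let $\beta_t\ge0$ be summable constants. Suppose that $\mathbb E_tY_{t+1}\le(1+\beta_t)Y_t-P_t+Q_t$ and that $\sum_tQ_t<\infty$ almost surely. Then, almost surely, $Y_t$ has a finite limit and $\sum_tP_t<\infty$.*

**Proposition 1.** *Theorem 1 remains true without (A.1).*

*Proof.* A gradient step of size $1/L$, together with (A.3), shows that $\|\nabla f\|^2\le2L(f-f^*)$. We may therefore take $K_0=A+2L(B+1)+C$ in Appendix C. Smoothness also gives $F_{t+\frac12}\le(1+\bar\rho\sqrt{2L}+L\bar\rho^2/2)F_t$. Hence (4) still holds for some $K$, and descent yields

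$$\mathbb E_tF_{t+1}\le\left(1+\tfrac12L^2\eta_t\rho_t^2+\tfrac12LK\eta_t^2\right)F_t-\tfrac12\eta_tb_t^2.$$

By Theorem 2, almost surely $\sup_tF_t<\infty$ and $\sum_t\eta_tb_t^2<\infty$.

Now replace the cube by $\phi(u)=u-\arctan u$. This is an increasing homeomorphism of $[0,\infty)$ with $0\le\phi'(u)\le u^2$ and $0\le\phi''\le1$. Taylor's formula and (4) give

$$\mathbb E_t\phi(b_{t+1})\le\phi(b_t)+L\sqrt{KF_t}\,\eta_tb_t^2+\tfrac12L^2KF_t\,\eta_t^2.$$

The last two terms are almost surely summable, so $\phi(b_t)$ converges almost surely by Theorem 2. Then $b_t$ converges too, and its limit is zero as before. $\square$
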